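\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\one}{\mathbf 1}
\newcommand{\mJ}{\mathfrak J}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title[Recognizing Jensen classes is undecidable]{Recognizing Jensen Classes and Exact SDP Relaxations on All Networks Is Undecidable, Even with One Negative Entry}
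\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix a matrix $A$ and consider maximizing $\sum_{i\ne j}w_{ij}\bx_i^TA\bx_j$ over unit vectors $\bx_1,\ldots,\bx_n$, with weights $w_{ij}\ge0$. If $A$ is entrywise nonnegative, the data belong to a Jensen class in the sense of Guo, Guo and Li, and the first semidefinite programming (SDP) relaxation is exact for all $n$ and all weights. We prove that no algorithm decides either of these properties for integer $888\times888$ matrices with one entry equal to $-1$ and all other entries nonnegative. Each matrix that we construct falls into one of two cases. In the first, it generates a Jensen class for every $n$. In the second, the problem is NP-hard to approximate, the moment-SOS hierarchy has a constant gap up to an order linear in $n$, and there is no SDP formulation of polynomial size. Consequently, every checkable sufficient condition for exactness is incomplete, and some of these Jensen classes have no semialgebraic Jensen map acting block by block. For scalar variables we obtain a contrasting result. Let $m$ be even, and take finitely many polynomials of degree at most $m$ that include $x^m$ and that either include $-x^m$ or are all forms of degree $m$. We give a decidable characterization of when they generate a Jensen class in every number of variables.
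\end{abstract}

\maketitle

\section{Introduction}

A basic task in polynomial optimization is to identify classes of nonconvex problems that a semidefinite program (SDP) solves exactly. The moment sums-of-squares (SOS) hierarchy \cite{Las01} converges under mild assumptions, but on large problems only its lowest orders can be computed. One therefore looks for conditions on the terms of a problem that guarantee exactness at the lowest order, however many variables there are.

Many such conditions are known. SOS-convexity is one \cite{Las09}. For quadratic problems, Kim and Kojima \cite{KK03} showed that nonpositive off-diagonal coefficients suffice. Their sign condition was extended to signed graphs in \cite{SL14} and to forms of higher degree in \cite{HLQ16}. Further conditions can be found in \cite{BY20,KKW21,KKA26}.

Recently, Guo, Guo and Li \cite{GGL} isolated a mechanism behind several of these results. They call a set $\mJ$ of polynomials a \emph{Jensen class} if each normalized linear functional $L$ that is nonnegative on squares can be assigned a point $\Phi(L)$ with
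\[
f(\Phi(L))\le L(f)\qquad\text{for all }f\in\mJ .
\]
In a Jensen class, nonnegative polynomials are SOS, an SOS theorem of the alternative holds, and the lowest relaxation is exact. Their main nonconvex example is the class of polynomials with essentially nonpositive coefficients (ENPCs). They ask how far the mechanism reaches beyond convexity, and they propose the search for further Jensen classes.

This leads to the question studied here: \emph{given a finite list of admissible terms, can one tell whether the problems built from them form a Jensen class in every number of variables?}

We show that this is impossible, already for quadratic terms that violate the ENPC condition in a single coefficient. For a matrix $A\in\RR^{d\times d}$, consider the problems
\begin{equation}\label{eq:intro}
\min\Big\{-\sum_{i\ne j}w_{ij}\,\bx_i^TA\bx_j\ \Big|\ \bx_i\in\RR^d,\ \|\bx_i\|^2=1,\ i=1,\ldots,n\Big\},\qquad w_{ij}\ge0 .
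\end{equation}
The matrix $A$ is fixed, and the weighted network $(w_{ij})$ is arbitrary. If $A$ is entrywise nonnegative, all the data have ENPCs. From an instance of Post's correspondence problem with seven pairs we compute an integer matrix $A$ of order $888$ with exactly one negative entry. If the instance has no solution, the data of \eqref{eq:intro} lie in a Jensen class for every $n$. If it has a solution, \eqref{eq:intro} is NP-hard to approximate within some constant, and relaxations of order $o(n)$ leave a constant gap on some networks. Hence every property that separates these two cases is undecidable. The quantifier over $n$ is essential, since for fixed $n$ the Jensen property is decidable by Tarski's theorem \cite{Tar51}.

Earlier negative results on recognition in optimization mostly concern one instance at a time and establish NP-hardness. Examples are convexity of quartics \cite{AOPT13} and exactness of the Max-Cut relaxation \cite{Bha26}. For sums of rational-valued terms over a \emph{finite} domain, the analogue of our question is decidable. Thapper and \v Zivn\'y \cite{TZ16} showed that either the basic linear relaxation is always exact or the problem is NP-hard, and that an algorithm tells which. Our theorem shows that no such algorithm exists for bilinear terms on a sphere. Larrauri \cite{Lar25} proved it undecidable whether linear or affine relaxations solve a given promise constraint satisfaction problem. There the relaxed solution is rounded into a second structure, whereas \eqref{eq:intro} is an ordinary optimization problem. Debus and Schabert \cite{DS26} proved that nonnegativity of a symmetric function in all numbers of variables is undecidable.

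The closest result in linear algebra is due to Protasov \cite{Pro10}, who proved it undecidable whether several integer matrices have a common invariant cone. Invariant cones also govern our construction, but his theorem does not apply to \eqref{eq:intro}. An edge of a network can be read in both directions, so $A$ always comes with $A^T$. Products that mix the two have no meaning in the usual matrix encodings of words, and our main step is to neutralize them. We borrow three devices. The base-three encoding of words is Paterson's \cite{Pat70}. Squaring to turn an equality test into a sign test is standard for probabilistic automata \cite{BC03}. The replacement of several labels by oriented paths follows the reduction of constraint satisfaction to digraphs by Feder and Vardi \cite{FV98}.

Our contributions are the following.
\begin{enumerate}
\item We prove that the Jensen property for all $n$, and exactness of the first relaxation on all networks, are undecidable. This holds for one matrix of order $888$ and for nine matrices of order $8$, with one negative entry in total (Theorem~\ref{th:main}).
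\item On the same inputs, and again for all $n$, we obtain undecidability of the theorem of the alternative, of SOS representability of the associated nonnegative quartics, of exactness at some bounded order, and of the existence of SDP formulations of polynomial size (Corollary~\ref{cor:list}).
\item We deduce that checkable sufficient conditions cannot exhaust the Jensen classes, and that explicit blockwise Jensen maps need not exist (Corollary~\ref{cor:cert}).
\item We show that the situation is different for scalar variables. For families that contain $\pm x^m$, and for families of forms of degree $m$ that contain $x^m$, the Jensen map can be taken to be zero or, up to signs, the ENPC map of \cite{GGL}. Recognition is then decidable (Theorem~\ref{th:scalar} and Corollary~\ref{cor:scalar}).
\end{enumerate}

Section~\ref{sec:pre} fixes notation and states the results that we quote. Section~\ref{sec:cone} derives exactness from an invariant cone, and Section~\ref{sec:hard} derives hardness from a negative matrix product. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:app} gives its applications. Section~\ref{sec:scalar} treats scalar variables, and Section~\ref{sec:con} concludes. Two technical lemmas are proved in the appendices.

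\section{Notation and Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm, $\|\cdot\|_1$ for the $\ell_1$-norm, $\be_1$ for the first coordinate vector, and $\one$ for the all-ones vector. A cone is \emph{proper} if it is closed, convex and pointed and has nonempty interior.

For even $m$, let $\RR[\bx]_m$ be the space of polynomials of degree at most $m$. Let $\B[\bx]_m$ be the set of linear functionals $L$ on this space that are nonnegative on squares and satisfy $L(1)=1$. Following \cite{GGL}, a set $\mJ\subseteq\RR[\bx]_m$ is a \emph{Jensen class} if there is a map $\Phi$ from $\B[\bx]_m$ to points, called a \emph{Jensen map}, such that
\begin{equation}\label{J}
f(\Phi(L))\le L(f)\qquad\text{for all }f\in\mJ,\ L\in\B[\bx]_m. \tag{J}
\end{equation}
All our classes are convex cones containing the real constants. The ENPC class consists of the polynomials whose coefficients are nonpositive, except possibly those of $1$ and of the $x_i^m$. It has the Jensen map $L\mapsto(L(x_i^m)^{1/m})_i$ \cite[Proposition 4.1]{GGL}.

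\begin{proposition}[{\cite[Lemma 3.1 and Corollary 5.1]{GGL}}]\label{prop:GGL}
Let $\mJ$ be a Jensen class. Then every nonnegative $f\in\mJ$ is SOS. For $f_0,\ldots,f_J\in\mJ$, either the system $f_0<0,\ldots,f_J<0$ has a solution or some convex combination of the $f_j$ is SOS.
\end{proposition}

Let $\A$ be a finite set of rational $d\times d$ matrices. A \emph{word} in $\A$ is a product of matrices from $\A$ and their transposes. The empty word is $I$. For blocks of variables $\bx_1,\ldots,\bx_n\in\RR^d$ and weights $w=(w_{A,i,j})\ge0$, put
\begin{gather*}
F_w(\bx):=-\sum_{A\in\A}\sum_{i\ne j}w_{A,i,j}\,\bx_i^TA\bx_j,\\
\mJ_n(\A):=\Big\{c+\sum_{i=1}^n\lambda_i\|\bx_i\|^2+F_w\ \Big|\ c,\lambda_i\in\RR,\ w\ge0\Big\}\subseteq\RR[\bx]_2 .
\end{gather*}
The terms $-\bx_i^TA^T\bx_j=-\bx_j^TA\bx_i$ are included. We call $w$ \emph{normalized} if its entries sum to $1$. Let $X_n$ be the product of the $n$ unit spheres, and let $f^\star(w):=\min_{X_n}F_w$. The moment relaxation of order $k\ge1$ has the value
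\[
f_k(w):=\inf\big\{L(F_w)\ \big|\ L\in\B[\bx]_{2k},\ L\big(q\,(\|\bx_i\|^2-1)\big)=0\ \ \forall i,\ \forall q\in\RR[\bx]_{2k-2}\big\}.
\]
The case $k=1$ is Shor's relaxation. To cover other SDP formulations, let
\[
\mathcal P_n(\A):=\big\{y\ \big|\ y\le y'\text{ for some }y'\in\operatorname{conv}\{(\bx_i^TA\bx_j)_{A\in\A,\,i\ne j}\mid \bx\in X_n\}\big\},
\]
so that $-f^\star(w)$ is the maximum of $w^Ty$ over $\mathcal P_n(\A)$. A \emph{semidefinite lift of size $s$} represents a set as an affine image of an affine slice of the cone of positive semidefinite $s\times s$ matrices. By an SDP formulation we mean such a lift of $\mathcal P_n(\A)$.

\begin{definition}[Exact and hard sets of matrices]\label{def:EH}
We call $\A$ \emph{exact} if, for every $n$,
\begin{enumerate}
\item[\rm(E1)] $\mJ_n(\A)$ is a Jensen class;
\item[\rm(E2)] the alternative of Proposition~\ref{prop:GGL} holds for all finite systems in $\mJ_n(\A)$;
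\item[\rm(E3)] $f_1(w)=f^\star(w)$ for all $w\ge0$;
\item[\rm(E4)] every nonnegative polynomial $p+\sum_i a_i\|\bx_i\|^4$ with $p\in\mJ_n(\A)$ and $a_i\ge0$ is SOS;
\end{enumerate}
and if, in addition,
\begin{enumerate}
\item[\rm(E5)] the sets $\mathcal P_n(\A)$ have semidefinite lifts of size $O(n^2)$;
\item[\rm(E6)] for rational $w$, the value $f^\star(w)$ can be computed within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.
\end{enumerate}
We call $\A$ \emph{hard} if there are $\varepsilon,\delta>0$, depending on $\A$, such that
\begin{enumerate}
\item[\rm(H1)] each of {\rm(E1)--(E4)} fails for all large $n$;
\item[\rm(H2)] for all large $n$, some normalized $w$ has $f_k(w)\le f^\star(w)-\varepsilon$ for all $k\le\delta n$;
\item[\rm(H3)] for all large $n$, every semidefinite lift of $\mathcal P_n(\A)$ has size at least $2^{n^\delta}$;
\item[\rm(H4)] computing $f^\star(w)$ within $\varepsilon$ for normalized rational $w$ is NP-hard.
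\end{enumerate}
\end{definition}

We use the following known results.

\begin{theorem}[Perron--Frobenius theorem for cones {\cite[Chapter 1]{BP94}}]\label{th:PF}
If a matrix $S$ maps a proper cone into itself, then the cone contains an eigenvector of $S$ whose eigenvalue is the spectral radius $\rho(S)$.
\end{theorem}

A \emph{Post instance} consists of seven pairs $(g_j,h_j)$ of strings over $\{1,2\}$. A \emph{solution} is a nonempty sequence $j_1,\ldots,j_\ell$ with $g_{j_1}\cdots g_{j_\ell}=h_{j_1}\cdots h_{j_\ell}$.

\begin{theorem}[\cite{MS05}]\label{th:Post}
No algorithm decides whether a Post instance has a solution.
\end{theorem}

A \emph{parity system} is a nonempty list of equations $\sigma_i\sigma_j\sigma_l=\beta$, with $\beta=\pm1$, in unknowns $\sigma_1,\ldots,\sigma_N\in\{\pm1\}$. Its \emph{defect} is the least fraction of equations violated by an assignment.

\begin{theorem}\label{th:known}
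The following statements hold.
\begin{enumerate}[\upshape(i)]
\item {\upshape\cite{Has01}} It is NP-hard to distinguish parity systems of defect at most $1/10$ from those of defect at least $2/5$.
\item {\upshape\cite{Gri01,Sch08}} There are $\Delta,\delta_0>0$ with the following property. For all large $N$ there is a parity system with $N$ unknowns, at most $\Delta N$ equations and defect at least $2/5$, together with a linear functional $E$ on the functions of degree at most $\delta_0N$ on $\{\pm1\}^N$. It satisfies $E(1)=1$, $E(g^2)\ge0$ for $\deg g\le\delta_0N/2$, and $E(\sigma_i\sigma_j\sigma_l)=\beta$ for every equation.
\item {\upshape\cite{LRS15}} There is $\delta_1>0$ such that, for all large $N$, every semidefinite lift of the cut polytope $\operatorname{conv}\{(\sigma_i\sigma_j)_{i<j}\mid\sigma\in\{\pm1\}^N\}$ has size at least $2^{N^{\delta_1}}$.
\end{enumerate}
\end{theorem}

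\section{Jensen classes from invariant cones}\label{sec:cone}

We first record the sufficient condition that we need. It replaces the nonnegative orthant in the sign condition of \cite{KK03} by a proper cone.

\begin{proposition}\label{prop:cone}
Suppose that a proper cone $K\subset\RR^d$ satisfies $AK\subseteq K$ and $A^TK\subseteq K$ for all $A\in\A$. Then $\A$ is exact.
\end{proposition}

\begin{proof}
[Proof of (E1)] Fix $n$, a functional $L\in\B[\bx]_2$, and an interior point $\bb$ of $K^n$. Let $p_1,\ldots,p_T$ list the polynomials
\[
\pm\|\bx_i\|^2,\qquad -\bx_i^TA\bx_j\quad(A\in\A,\ i\ne j),\qquad -\bb^T\bx .
\]
For $\beta>0$, let $L_\beta$ minimize
\[
\Psi(L'):=\sum_{t=1}^T\exp\big(\beta(L'(p_t)-L(p_t))\big)
\]
over the closed convex set $\B[\bx]_2$. A minimizer exists, because a bound on $\Psi$ bounds $L'(\|\bx\|^2)$ and hence all moments of $L'$. Since $\Psi(L_\beta)\le\Psi(L)=T$,
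\begin{equation}\label{eq:soft}
L_\beta(p_t)\le L(p_t)+\beta^{-1}\log T,\qquad t=1,\ldots,T .
\end{equation}
By first-order optimality, $L_\beta$ also minimizes $L'(p)$ over $\B[\bx]_2$, where $p$ is a combination of all the $p_t$ with strictly positive coefficients. Point evaluations belong to $\B[\bx]_2$, so $p\ge L_\beta(p)$ on $\RR^{nd}$.

Write $p=\tau\|\bx\|^2-\bx^TS\bx-\mu\,\bb^T\bx$ with $S$ symmetric and $\mu>0$. Take $\tau$ so large that the diagonal blocks of $S$ are nonnegative multiples of $I$. The other blocks are nonnegative combinations of matrices in $\A$ and their transposes. Hence $S$ preserves $K^n$ and, being symmetric, also the dual cone of $K^n$. By Theorem~\ref{th:PF}, the dual cone contains a unit vector $\by$ with $S\by=\rho(S)\by$. As $\bb$ is interior, $\bb^T\by>0$. The function
\[
s\mapsto p(s\by)=(\tau-\rho(S))s^2-\mu s\,\bb^T\by
\]
is bounded below, so $\tau>\rho(S)$. Thus $p$ is strictly convex.

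Let $\bz_\beta$ be the minimizer of $p$. For some $c>0$, the polynomial $p-p(\bz_\beta)-c\|\bx-\bz_\beta\|^2$ is SOS. Since $L_\beta(p)\le p(\bz_\beta)$, we get $L_\beta(\|\bx-\bz_\beta\|^2)=0$, so $L_\beta$ is evaluation at $\bz_\beta$. By \eqref{eq:soft}, the points $\bz_\beta$ stay bounded as $\beta\to\infty$. Any limit point $\Phi(L)$ satisfies $p_t(\Phi(L))\le L(p_t)$ for all $t$, which gives \eqref{J}.

[Proof of (E2)--(E6)] Let $\bz=\Phi(L)$. Both signs of $\|\bx_i\|^2$ lie in the class, so $\|\bz_i\|^2=L(\|\bx_i\|^2)$. Thus $\Phi$ maps each feasible $L$ of the first relaxation to a point of $X_n$ with $\bz_i^TA\bz_j\ge L(\bx_i^TA\bx_j)$ for all $A$ and $i\ne j$. This proves (E3). It also shows that $\mathcal P_n(\A)$ consists of the vectors $y$ with $y_{A,i,j}\le L(\bx_i^TA\bx_j)$ for some feasible $L$, which proves (E5).

The first relaxation optimizes over positive semidefinite matrices whose diagonal blocks have trace one. This set is bounded and contains $I/d$, so the ellipsoid method \cite{GLS88} gives (E6).

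For $L\in\B[\bx]_4$, let $\bz$ be the point assigned to the restriction of $L$ to $\RR[\bx]_2$. Then $L(\|\bx_i\|^4)\ge L(\|\bx_i\|^2)^2=\|\bz_i\|^4$. So the quartics $p+\sum_ia_i\|\bx_i\|^4$ also form a Jensen class, and Proposition~\ref{prop:GGL} gives (E2) and (E4).
\end{proof}

\section{Hardness from a negative word}\label{sec:hard}

The next result gives the opposite conclusion from one negative number.

\begin{proposition}\label{prop:hard}
Let $A\in\A$ be nonzero, and suppose that the largest eigenvalue of $A^TA$ is simple, with unit eigenvector $\be$. If $\be^TW\be<0$ for some word $W$ in $\A$, then $\A$ is hard.
\end{proposition}

\begin{example}\upshape
For $d=1$ and $A=-1$, problem \eqref{eq:intro} is Max-Cut, and $W=A$ is a negative word. For $A=\left(\begin{smallmatrix}0&2\\-1&0\end{smallmatrix}\right)$ one can take $W=A^2=-2I$. The matrix $A=-I$ with $d\ge2$ does not satisfy the simplicity assumption. Hardness of approximation in that case was proved by Piddock \cite{Pid25}.
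\end{example}

We prepare the proof by representing a sign by a chain of blocks. After replacing $W$ by $WA^TA$, we may write $W=D_\ell\cdots D_1$ with $\ell\ge3$ and $D_1=A$, where each $D_t$ or its transpose lies in $\A$. Define
\[
\ba_0:=\be,\qquad \gamma_t:=\|D_t\ba_{t-1}\|,\qquad \ba_t:=D_t\ba_{t-1}/\gamma_t\quad(1\le t<\ell),\qquad \kappa:=-\be^TD_\ell\ba_{\ell-1}.
\]
Since $\be^TW\be<0$, all the $\gamma_t$ and $\kappa$ are positive.

A \emph{chain} is a tuple $x=(\bx^0,\ldots,\bx^{\ell-1})$ of unit vectors. It is \emph{ideal with sign $\sigma=\pm1$} if $\bx^t=\sigma\ba_t$ for all $t$. For an arbitrary chain, put $s(x)=1$ if $\be^T\bx^0\ge0$, and $s(x)=-1$ otherwise. Let
\[
p_t(x):=\gamma_t-(\bx^t)^TD_t\bx^{t-1},\qquad 1\le t<\ell .
\]
We have $\gamma_1=\|A\|$. By the simplicity assumption, $p_1\ge0$ with equality exactly when $(\bx^0,\bx^1)=\pm(\ba_0,\ba_1)$. If $\bx^{t-1}=\sigma\ba_{t-1}$, then $p_t\ge0$ with equality exactly when $\bx^t=\sigma\ba_t$. Therefore
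\begin{equation}\label{eq:nested}
\begin{gathered}
p_t(x)\ge0\ \text{ whenever }\ p_1(x)=\cdots=p_{t-1}(x)=0,\\
p_1(x)=\cdots=p_{\ell-1}(x)=0\iff x\text{ is ideal}.
\end{gathered}
\end{equation}
Two ideal chains $x,y$ with signs $\sigma,\tau$ can be coupled with either sign:
\begin{equation}\label{eq:couple}
(\by^1)^TA\bx^0=\gamma_1\sigma\tau,\qquad (\by^0)^TD_\ell\bx^{\ell-1}=-\kappa\,\sigma\tau .
\end{equation}
A penalty argument extends this to arbitrary chains.

\begin{lemma}\label{lem:gadget}
For $\eta>0$ and $c=\pm1$ there is a polynomial $G_c(x,y)$ in two chains, of the form $c_0+F_w$ with rational $c_0$ and rational $w\ge0$, such that
\begin{enumerate}[\upshape(i)]
\item $G_c(x,y)\ge c\,s(x)s(y)-\eta$ for all chains $x,y$;
\item $G_c(x,y)\le c\,s(x)s(y)+\eta$ for all ideal chains $x,y$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:gadget}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
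Fix $G_{\pm1}$ with $\eta=1/140$. Given a parity system, introduce a reference sign $\sigma_0$ and a new sign $\sigma_e$ for each equation $e$. If $e$ reads $\sigma_i\sigma_j\sigma_l=\beta$, put
\[
\varphi_e:=\tfrac14(\sigma_i+\sigma_j+\sigma_l-\beta\sigma_0-2\sigma_e)^2 .
\]
For $\sigma_0=1$, the minimum of $\varphi_e$ over $\sigma_e$ is $(1-\beta\sigma_i\sigma_j\sigma_l)/2$. Let $Q$ be the average of the $\varphi_e$. It is unchanged when all signs are reversed, so $\min Q$ is the defect. On sign vectors,
\[
Q=c_0+\sum_{i<j}c_{ij}\sigma_i\sigma_j\qquad\text{with}\qquad\sum_{i<j}|c_{ij}|\le\tfrac14(6^2-8)=7,
\]
where the indices now run over all the signs. Assign a chain $x_i$ to each sign, and define
\[
F:=c_0+\sum_{c_{ij}\ne0}|c_{ij}|\,G_{\operatorname{sign}c_{ij}}(x_i,x_j).
\]
By Lemma~\ref{lem:gadget},
\begin{equation}\label{eq:defect}
\big|\min\nolimits_{X_n}F-\text{defect}\big|\le7\eta=\tfrac1{20}.
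\end{equation}
Moreover, $F$ is a constant plus $\omega F_w$, where $w$ is normalized and $0<\omega\le\Omega$. The bound $\Omega$ depends only on $G_{\pm1}$. Put $\varepsilon:=1/(20\Omega)$.

[Proof of (H4)] In the two cases of Theorem~\ref{th:known}(i), the minimum of $F$ is at most $3/20$ or at least $7/20$. An estimate of $f^\star(w)$ within $\varepsilon$ distinguishes them.

[Proof of (H2)] Take the system and the functional $E$ from Theorem~\ref{th:known}(ii). Then $\min_{X_n}F\ge7/20$. Set $\sigma_0=1$, and let each $\sigma_e$ be a minimizer of $\varphi_e$, viewed as a function of three unknowns. Make every chain ideal with the corresponding sign. This defines a map $\bx(\sigma)$ from $\{\pm1\}^N$ to $X_n$ of degree at most $3$. Hence
\[
L(p):=E\big(p(\bx(\sigma))\big)
\]
is feasible for the relaxation of every order $k\le\delta_0N/6$.

The polynomial $G_c$ is even, so on ideal chains it is an affine function of the product $g=\sigma_i\sigma_j$. Since $1\pm g=\frac12(1\pm g)^2$, we have $|E(g)|\le1$ for large $N$. Lemma~\ref{lem:gadget}(ii) now gives $L(G_c(x_i,x_j))\le cE(g)+\eta$. As $E(Q)=0$, we obtain
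\begin{equation}\label{eq:gap}
L(F)\le\tfrac1{20},\qquad \min\nolimits_{X_n}F\ge\tfrac7{20}.
\end{equation}
So $f_k(w)\le f^\star(w)-\varepsilon$. The construction uses at most $\ell(1+N+\Delta N)$ blocks. Unused blocks, set equal to $\be$ in $\bx(\sigma)$, can be added to reach any large $n$ with $N$ proportional to $n$. This proves (H2).

[Proof of (H1)] By \eqref{eq:gap}, (E3) fails. For small $\theta>0$, the system
\[
F-\tfrac14<0,\qquad \pm(\|\bx_i\|^2-1)-\theta<0\quad(1\le i\le n)
\]
has no solution. The functional $L$ is negative on each left-hand side, so no convex combination of them is SOS. Thus (E2) fails, and so does (E1) by Proposition~\ref{prop:GGL}.

Let $R:=\sum_i(\|\bx_i\|^2-1)^2$. The set $\{F-\frac14+R\le0\}$ is compact and does not meet $X_n$. Hence $F-\frac14+\mu R$ is nonnegative for large $\mu$. Its value under $L$ is negative, so it is not SOS, and (E4) fails.

[Proof of (H3)] Arrange $\ell N$ of the blocks into $N=\lfloor n/\ell\rfloor$ chains. For two chains $i<j$, let $y^+_{ij}$ and $y^-_{ij}$ be the coordinates of $y$ that correspond to the two products in \eqref{eq:couple}. Intersect $\mathcal P_n(\A)$ with the affine space defined by two sets of equations. The coordinate of $(\bx^t)^TD_t\bx^{t-1}$ equals $\gamma_t$ for every chain and every $1\le t<\ell$, and $y^+_{ij}/\gamma_1+y^-_{ij}/\kappa=0$ for all $i<j$.

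A point $y$ of the intersection is bounded above by an average over finitely many points of $X_n$. By \eqref{eq:nested} and induction on $t$, all chains are ideal at each of these points. If $m_{ij}$ is the average of $\sigma_i\sigma_j$, then $y^+_{ij}/\gamma_1\le m_{ij}$ and $y^-_{ij}/\kappa\le-m_{ij}$. The left-hand sides sum to zero, so both are equalities. Conversely, all ideal configurations give points of the intersection. Thus $y\mapsto(y^+_{ij}/\gamma_1)_{i<j}$ maps the intersection onto the cut polytope, and Theorem~\ref{th:known}(iii) applies.
\end{proof}

\section{Undecidability of the Jensen property and of exactness}\label{sec:main}

We can now state the main result.

\begin{theorem}[Undecidability with one negative entry]\label{th:main}
From a Post instance one can compute
\begin{enumerate}[\upshape(a)]
\item a set $\A$ of at most nine integer $8\times8$ matrices, and
\item a set $\A$ consisting of one integer $888\times888$ matrix,
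\end{enumerate}
each with the following properties. Exactly one entry in the whole set is negative, and it equals $-1$. If the instance has no solution, $\A$ is exact. If the instance has a solution, $\A$ is hard.
\end{theorem}

\begin{remark}[Comparison with the sign condition]\upshape
The number of negative entries cannot be lowered. Without one, $\mJ_n(\A)$ consists of ENPC polynomials, and Proposition~\ref{prop:cone} applies with $K=\RR^d_+$. We have not tried to minimize the orders $8$ and $888$.
\end{remark}

\subsection{Encoding the Post instance}

For a string $g=g_{(1)}g_{(2)}\cdots$ over $\{1,2\}$, let $\nu(g):=\sum_ig_{(i)}3^{i-1}$. The map $\nu$ is injective, and $\nu(gg')=\nu(g)+3^{|g|}\nu(g')$. For $1\le j\le7$ put
\[
\xi':=3^{|g_j|}\xi+\nu(g_j),\qquad \zeta':=3^{|h_j|}\zeta+\nu(h_j).
\]
Each of the seven polynomials
\[
1,\quad \xi',\quad \zeta',\quad \xi'^2,\quad \zeta'^2,\quad \xi'\zeta',\quad 2\xi'\zeta'+1
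\]
is a combination of $1,\xi,\zeta,\xi^2,\zeta^2,\xi\zeta$ with nonnegative integer coefficients. Let $P_j$ be the $7\times7$ matrix that has these coefficients in its first six columns and zeros in its last column. For $\ell\ge1$, induction gives
\[
P_{j_1}\cdots P_{j_\ell}\be_1=(1,\xi,\zeta,\xi^2,\zeta^2,\xi\zeta,2\xi\zeta+1)^T,
\]
where $\xi=\nu(g_{j_1}\cdots g_{j_\ell})$ and $\zeta=\nu(h_{j_1}\cdots h_{j_\ell})$. With $\bb:=(0,0,0,1,1,0,-1)^T$ we get
\begin{equation}\label{eq:post}
\bb^T\be_1=0,\qquad \bb^TP_{j_1}\cdots P_{j_\ell}\be_1=(\xi-\zeta)^2-1 .
\end{equation}
The last number is $-1$ if $j_1,\ldots,j_\ell$ is a solution. Otherwise it is nonnegative.

\subsection{Neutralizing the transposes}

We add an eighth coordinate. It stays zero until a transposed matrix is applied, and it dominates the other coordinates from then on. Let $q\ge1$ be an integer that bounds all row sums and column sums of the $P_j$. Define
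\[
B_j:=\begin{pmatrix}P_j&q\one\\0&8q\end{pmatrix},\qquad
\bu:=\begin{pmatrix}\be_1\\0\end{pmatrix},\qquad
\bv:=\begin{pmatrix}\bb\\3\end{pmatrix},
\]
and let
\[
K_1:=\{(\by,t)\in\RR^7\times\RR\mid t\ge\|\by\|_1\}.
\]
Then $\bv\in K_1$, and any two vectors of $K_1$ have a nonnegative inner product.

\begin{lemma}\label{lem:words}
The matrices $B_j$ and $B_j^T$ preserve $\RR^8_+$ and $K_1$. If the Post instance has no solution, then $\bv^TW\bu\ge0$ for every word $W$ in $\{B_1,\ldots,B_7\}$. If $j_1,\ldots,j_\ell$ is a solution, then $\bv^TB_{j_1}\cdots B_{j_\ell}\bu=-1$.
\end{lemma}

\begin{proof}
The matrices are nonnegative, so they preserve $\RR^8_+$. They act by
\[
B_j(\by,t)=(P_j\by+qt\one,\ 8qt),\qquad B_j^T(\by,t)=(P_j^T\by,\ q\one^T\by+8qt).
\]
For $(\by,t)\in K_1$ we have $\|P_j\by+qt\one\|_1\le qt+7qt$ and $\|P_j^T\by\|_1\le qt\le q\one^T\by+8qt$. So both matrices preserve $K_1$. For $(\by,t)\in\RR^8_+$ we have $\|P_j^T\by\|_1\le q\one^T\by$, and hence
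\[
B_j^T\,\RR^8_+\subseteq K_1 .
\]
If $W$ has a transposed factor, it follows that $W\bu\in K_1$, and so $\bv^TW\bu\ge0$. Otherwise $W=B_{j_1}\cdots B_{j_\ell}$ with $\ell\ge0$. Then $W\bu=(P_{j_1}\cdots P_{j_\ell}\be_1,0)$, and \eqref{eq:post} applies.
\end{proof}

Now put
\[
\A_0:=\{B_1,\ldots,B_7,\ \bu\bv^T,\ \bu\bu^T\}.
\]
As $\bu$ is a coordinate vector, the only negative entry in $\A_0$ is one entry $-1$ of $\bu\bv^T$.

\begin{lemma}\label{lem:K}
If the Post instance has no solution, then some proper cone $K\subset\RR^8$ is preserved by all matrices in $\A_0$ and by their transposes.
\end{lemma}

\begin{proof}
Let $W$ range over the words in $\{B_1,\ldots,B_7\}$. Let $K$ be the closed convex cone generated by
\[
S_0:=\RR^8_+\cap K_1,\qquad S_1:=\{W\bu\},\qquad S_2:=\{W\bv\}.
\]
By Lemma~\ref{lem:words}, we have $S_0\cup S_1\subseteq\RR^8_+$ and $S_0\cup S_2\subseteq K_1$. Also $(W\bv)^T(W'\bu)=\bv^TW^TW'\bu\ge0$. So any two vectors of $K$ have a nonnegative inner product, and in particular $K$ is pointed. It has interior points because $S_0$ does.

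Each of $S_0,S_1,S_2$ is preserved by the $B_j$ and the $B_j^T$. Finally, $\bu,\bv\in K$, and so $\bu^T\bx\ge0$ and $\bv^T\bx\ge0$ for $\bx\in K$. Hence $\bu\bv^T$, $\bv\bu^T$ and $\bu\bu^T$ preserve $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}{\rm(a)}]
Take $\A=\A_0$. If there is no solution, Lemma~\ref{lem:K} and Proposition~\ref{prop:cone} show that $\A$ is exact. If $j_1,\ldots,j_\ell$ is a solution, then
\[
\bu^T(\bu\bv^T)B_{j_1}\cdots B_{j_\ell}\bu=-1 .
\]
Proposition~\ref{prop:hard}, with $A=\bu\bu^T$ and $\be=\bu$, shows that $\A$ is hard.
\end{proof}

\subsection{Reduction to one matrix}

Put $C_j:=B_j$ for $j\le7$, $C_8:=\bu\bv^T$ and $C_9:=I$. We build a directed graph whose edges are labelled by $8\times8$ matrices.

Join two vertices $o$ and $o'$ by nine internally disjoint paths $\pi_1,\ldots,\pi_9$ of $13$ edges each. Read from $o$ to $o'$, the path $\pi_j$ has $j+1$ forward edges, then one backward edge, and then $11-j$ forward edges. Its first edge has label $C_j$, and its other edges have label $I$. Add a vertex $z$ and an edge $z\to o$ with label $M\bu\bu^T$. Here $M$ is an integer larger than the sum of the absolute values of all entries of the labels on the other edges.

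The graph has $3+9\cdot12=111$ vertices. Attach a copy of $\RR^8$ to each vertex. Let $A$ be the matrix of order $888$ whose block $(a',a)$ is the label of the edge $a\to a'$, and is zero if there is no such edge. The label $C_8$ occurs once, so $A$ has exactly one negative entry, equal to $-1$.

\begin{lemma}\label{lem:paths}
For $1\le j\le9$, let $W_j:=A^{11-j}A^TA^{j+1}$. If a vector equals $\by$ at $o$ and vanishes elsewhere, then its image under $W_9^TW_j$ equals $C_j\by$ at $o$ and vanishes elsewhere.
\end{lemma}

\begin{proof}
A word in $\{A\}$ acts by summing over walks. Each factor $A$ is a forward step and applies the label of the edge. Each factor $A^T$ is a backward step and applies the transposed label.

Assign levels to the vertices so that $o$ has level $0$ and every edge raises the level by one. Then $z$ has level $-1$, $o'$ has level $11$, and all other vertices have levels between $1$ and $10$.

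Consider a walk from $o$ with the step pattern of $W_j$. Its intermediate levels lie between $1$ and $10$, so it stays in the interior of one path $\pi_i$ until its last step. It ends at level $11$, that is, at $o'$. It has $13$ steps, which is the length of $\pi_i$, so it traverses each edge of $\pi_i$ once, in order. The position of the backward step forces $i=j$. Hence $W_j$ sends $\by$ at $o$ to $C_j\by$ at $o'$. The same argument, read backwards, shows that $W_9^T$ sends any $\by'$ at $o'$ to $C_9^T\by'=\by'$ at $o$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}{\rm(b)}]
Take $\A=\{A\}$. Suppose that there is no solution. All labels and their transposes preserve the cone $K$ of Lemma~\ref{lem:K}. Hence $A$ and $A^T$ preserve the proper cone $K^{111}$, and $\A$ is exact by Proposition~\ref{prop:cone}.

Now let $j_1,\ldots,j_\ell$ be a solution. Let $\be$ be the unit vector that equals $\bu$ at $z$ and vanishes elsewhere. Let $A'$ be the matrix obtained from $A$ by deleting the edge $z\to o$. This is the only edge that leaves $z$ and the only edge that enters $o$. Therefore
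\[
A^TA=A'^TA'+M^2\be\be^T,\qquad A'\be=0 .
\]
Since $M>\|A'\|$, the largest eigenvalue of $A^TA$ is simple, with eigenvector $\be$. The vector $A\be$ equals $M\bu$ at $o$ and vanishes elsewhere. By Lemmas~\ref{lem:paths} and~\ref{lem:words}, the word
\[
W:=A^T\,(W_9^TW_8)\,(W_9^TW_{j_1})\cdots(W_9^TW_{j_\ell})\,A
\]
satisfies $\be^TW\be=M^2\,\bv^TB_{j_1}\cdots B_{j_\ell}\bu=-M^2$. By Proposition~\ref{prop:hard}, $\A$ is hard.
\end{proof}

\section{Applications}\label{sec:app}

Let $\mathcal I$ be the set of integer $888\times888$ matrices with one entry equal to $-1$ and all other entries nonnegative. We state the consequences for $\A=\{A\}$ with $A\in\mathcal I$. The same proofs apply to the inputs in Theorem~\ref{th:main}(a).

\subsection{Application 1: undecidable properties of relaxations}

\begin{corollary}\label{cor:list}
For each of the following statements, no algorithm decides whether it holds for a given $A\in\mathcal I$.
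\begin{enumerate}[\upshape(i)]
\item $\mJ_n(\A)$ is a Jensen class for every $n$.
\item The theorem of the alternative {\rm(E2)} holds for every $n$.
\item Shor's relaxation of \eqref{eq:intro} is exact for all $n$ and $w$.
\item For every $n$, the nonnegative quartics in {\rm(E4)} are SOS.
\item There is an order $k$ such that $f_k(w)=f^\star(w)$ for all $n$ and $w$.
\item $f_k(w)\to f^\star(w)$ as $k\to\infty$, uniformly in $n$ and in normalized $w$.
\item The sets $\mathcal P_n(\A)$ have semidefinite lifts of size polynomial in $n$.
\end{enumerate}
If $\mathrm P\ne\mathrm{NP}$, it is also undecidable whether, for every fixed $\varepsilon>0$, the value $f^\star(w)$ can be computed within $\varepsilon$ in polynomial time for normalized rational $w$.
\end{corollary}

\begin{proof}
Each statement holds when $\A$ is exact and fails when $\A$ is hard. By Theorem~\ref{th:main}, an algorithm for it would contradict Theorem~\ref{th:Post}.
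\end{proof}

\subsection{Application 2: limits of sufficient conditions and explicit Jensen maps}

Let $\mathcal E$ be the set of $A\in\mathcal I$ such that $\mJ_n(\{A\})$ is a Jensen class for every $n$.

The Jensen maps of the SOS-convex and ENPC classes apply one semialgebraic formula to the moments of each variable separately. We say that $A$ has a \emph{semialgebraic blockwise Jensen map} if there is a semialgebraic map $\phi$, from the moments of degree at most two of one block to $\RR^{888}$, such that
\[
L\mapsto(\phi(L_1),\ldots,\phi(L_n))
\]
is a Jensen map of $\mJ_n(\{A\})$ for every $n$. Here $L_i$ is the restriction of $L$ to polynomials in $\bx_i$.

\begin{corollary}\label{cor:cert}
The following statements hold.
\begin{enumerate}[\upshape(i)]
\item The set $\mathcal E$ is not recursively enumerable. Thus every sufficient condition for membership in $\mathcal E$ that can be confirmed by a finite computation misses infinitely many members.
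\item For $A\in\mathcal I\setminus\mathcal E$, the least $n$ for which $\mJ_n(\{A\})$ is not a Jensen class is not bounded by any total computable function of $A$.
\item Infinitely many $A\in\mathcal E$ have no semialgebraic blockwise Jensen map.
\item If {\rm ZFC} is consistent, there is $A\in\mathcal E$ for which {\rm ZFC} does not prove that $A\in\mathcal E$.
\end{enumerate}
\end{corollary}

\begin{proof}
For fixed $A$ and $n$, the cone $\mJ_n(\{A\})$ is finitely generated. Its Jensen property says that for every moment matrix there is a point that satisfies finitely many polynomial inequalities. This is a first-order sentence over $\RR$, so it is decidable \cite{Tar51}. Hence $\mathcal I\setminus\mathcal E$ is recursively enumerable. Since $\mathcal E$ is undecidable, (i) and (ii) follow.

For (iii), note that each generator involves at most two blocks. So a map $\phi$ works for all $n$ if it works for $n=2$. Fix the number and the degrees of the polynomials in a description of the graph of $\phi$, and fix the Boolean form of the description. The existence of real coefficients for which it defines a map that works for $n=2$ is again a first-order sentence. There are countably many such formats, and they can be listed. So the matrices with a semialgebraic blockwise Jensen map form a recursively enumerable subset of $\mathcal E$, and (i) applies.

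For (iv), the matrices whose membership is provable form a recursively enumerable set. Nonmembership is witnessed by a finite computation and is therefore provable. By consistency, the set is contained in $\mathcal E$, and (i) applies again.
\end{proof}

\section{Jensen classes in scalar variables}\label{sec:scalar}

The classes in Theorem~\ref{th:main} are generated by constants and by forms, including $\pm\|\bx_i\|^2$. We now show that for classes of this kind the use of vector blocks is necessary, whatever the degree.

Let $m\ge2$ be even, and let $\Gamma\subset\RR[x_1,\ldots,x_r]_m$ be finite. Let $\mJ_n(\Gamma)\subseteq\RR[x_1,\ldots,x_n]_m$ be the convex cone generated by the real constants and by all polynomials $f(x_{i_1},\ldots,x_{i_r})$ with $f\in\Gamma$ and $1\le i_1,\ldots,i_r\le n$. The ENPC classes of degree $m$ arise in this way from one finite set $\Gamma$.

\begin{theorem}[Rigidity of the ENPC map]\label{th:scalar}
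Suppose that $x_1^m\in\Gamma$ and that one of the following conditions holds:
\begin{enumerate}[\upshape(a)]
\item $-x_1^m\in\Gamma$;
\item all members of $\Gamma$ are forms of degree $m$, and at least one is not SOS.
\end{enumerate}
Then $\mJ_n(\Gamma)$ is a Jensen class for every $n$ if and only if there is a right-continuous step function $\chi:[0,\infty)\to\{\pm1\}$, with fewer than $m/2$ jumps, such that
\begin{equation}\label{eq:scalar}
f\big(\chi(s_1)s_1,\ldots,\chi(s_r)s_r\big)\le L(f),\qquad s_i:=L(x_i^m)^{1/m},
\end{equation}
for all $f\in\Gamma$ and $L\in\B[x_1,\ldots,x_r]_m$. In case {\rm(b)} one can take $\chi\equiv1$.
\end{theorem}

The proof determines first the absolute values of a Jensen map and then its signs. In the next two lemmas we assume the hypotheses of the theorem, and we assume that every $\mJ_n(\Gamma)$ is a Jensen class.

\begin{lemma}\label{lem:mod}
For every $n$ and $L\in\B[x_1,\ldots,x_n]_m$ there is $\bz\in\RR^n$ such that $p(\bz)\le L(p)$ for all $p\in\mJ_n(\Gamma)$, and $z_i^m=L(x_i^m)$ for all $i$.
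\end{lemma}

\begin{proof}
In case (a), any Jensen map has this property. In case (b), Proposition~\ref{prop:GGL} shows that some $f\in\Gamma$ takes a negative value. Let $\ba$ minimize $f$ subject to $\sum_ja_j^m=1$, and write $f(\ba)=-\lambda<0$. After permuting variables we may assume that $a_1\ne0$.

Put $y_{i1}:=x_i$, and extend $L$ to new variables $y_{ij}$, $2\le j\le r$, by the substitution $y_{ij}=(a_j/a_1)x_i$. Let $(z_{ij})$ be the point that a Jensen map of $\mJ_{nr}(\Gamma)$ assigns to the extension. Then
\[
z_{ij}^m\le(a_j/a_1)^mL(x_i^m),\qquad
-\lambda\sum_jz_{ij}^m\le f(z_{i1},\ldots,z_{ir})\le-\lambda\,a_1^{-m}L(x_i^m).
\]
Since $\sum_ja_j^m=1$, the inequalities on the right force equality in each inequality on the left. Take $z_i:=z_{i1}$.
\end{proof}

For $f\in\Gamma$ and $c\in[0,\infty)^r$, let $f_{\min}(c)$ be the least of the $2^r$ numbers $f(\pm c_1,\ldots,\pm c_r)$.

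\begin{lemma}\label{lem:sign}
There is a step function $\chi$ as in Theorem~\ref{th:scalar}, equal to $1$ in case {\rm(b)}, such that $f(\chi(c_1)c_1,\ldots,\chi(c_r)c_r)=f_{\min}(c)$ for all $f\in\Gamma$ and $c\in[0,\infty)^r$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:sign}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scalar}]
Suppose that \eqref{eq:scalar} holds. Composing a functional in $\B[x_1,\ldots,x_n]_m$ with a substitution of variables gives a functional in $\B[x_1,\ldots,x_r]_m$. Hence $L\mapsto(\chi(s_i)s_i)_{i\le n}$ is a Jensen map of $\mJ_n(\Gamma)$.

Conversely, take $\chi$ from Lemma~\ref{lem:sign}. Given $L$, take $\bz$ from Lemma~\ref{lem:mod}, so that $|z_i|=s_i$. The left-hand side of \eqref{eq:scalar} equals $f_{\min}(s_1,\ldots,s_r)$, which is at most $f(\bz)\le L(f)$.
\end{proof}

\begin{corollary}\label{cor:scalar}
Let $\Gamma$ have rational coefficients and contain $x_1^m$. Suppose that it either contains $-x_1^m$ or consists of forms of degree $m$. Then it is decidable whether $\mJ_n(\Gamma)$ is a Jensen class for every $n$.
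\end{corollary}

\begin{proof}
If $\Gamma$ consists of SOS forms of degree $m$, the zero map is a Jensen map. Otherwise Theorem~\ref{th:scalar} applies. Both the SOS property and the existence of $\chi$ are first-order sentences over $\RR$.
\end{proof}

\section{Conclusions}\label{sec:con}

A coupling matrix with no negative entry generates Jensen classes on all networks. With one negative entry and order $888$, it is undecidable whether it does. It is equally undecidable whether the first SDP relaxation is always exact or whether the hierarchy needs an order linear in the size of the network. The list of known Jensen classes can therefore be extended, but no algorithmically checkable list is complete. For the scalar families of Section~\ref{sec:scalar}, the zero map and the ENPC map, up to signs, already suffice.

Two questions remain open. We do not know the smallest block size at which undecidability occurs. We also do not know whether recognition is decidable for arbitrary inhomogeneous polynomials in scalar variables.

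\appendix

\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

Let $Z_0$ be the compact set of all pairs of chains. List the penalties $p_t(x)$ and then the penalties $p_t(y)$, in order, as $q_1,\ldots,q_T$. Let $Z_t\subseteq Z_0$ be the common zero set of $q_1,\ldots,q_t$. By \eqref{eq:nested}, $q_t\ge0$ on $Z_{t-1}$, and $Z_T$ consists of the pairs of ideal chains.

We claim that for every continuous function $g$ that is positive on $Z_T$ there are $\mu_1,\ldots,\mu_T\ge0$ with $g+\sum_t\mu_tq_t>0$ on $Z_0$. Indeed, $q_T$ is positive on the compact set $Z_{T-1}\cap\{g\le0\}$ and nonnegative on $Z_{T-1}$. So $g+\mu_Tq_T>0$ on $Z_{T-1}$ for large $\mu_T$. Repeating this step with $q_{T-1},\ldots,q_1$ proves the claim.

Define
\begin{gather*}
H_{-1}:=-\gamma_1^{-1}(\by^1)^TA\bx^0,\qquad H_1:=-\kappa^{-1}(\by^0)^TD_\ell\bx^{\ell-1},\\
\psi_c:=\min\big\{1,\ 1+2c\,(\be^T\bx^0)(\be^T\by^0)\big\}.
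\end{gather*}
The function $\psi_c$ is continuous and at least $-1$, and it equals $1$ when $c\,s(x)s(y)=1$. Hence $\psi_c\ge c\,s(x)s(y)$ on $Z_0$. On $Z_T$ we have $H_c=\psi_c=c\,s(x)s(y)$, by \eqref{eq:couple}.

Apply the claim to $g=H_c-\psi_c+\eta/2$. The polynomial $H_c+\sum_t\mu_tq_t$ is then at least $c\,s(x)s(y)-\eta/2$ on $Z_0$, and it equals $c\,s(x)s(y)$ on $Z_T$. It has the form $c_0+F_w$ with $w\ge0$. Replace $c_0$ and $w$ by rational values, keeping $w\ge0$, so that the polynomial changes by at most $\eta/2$ on $Z_0$. The result is $G_c$. \qed

\section{Proof of Lemma~\ref{lem:sign}}\label{app:sign}

Fix distinct positive numbers $c_1,\ldots,c_n$. For $\sigma\in\{\pm1\}^n$, let $\theta(\sigma)$ be the vector of the values at $(\sigma_ic_i)_i$ of all the generators $f(x_{i_1},\ldots,x_{i_r})$. Apply Lemma~\ref{lem:mod} to probability measures on these $2^n$ points. It shows that every convex combination of the vectors $\theta(\sigma)$ is bounded below, coordinate by coordinate, by one of these vectors.

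Let $\theta$ be a minimal vector among the $\theta(\sigma)$, and let $\theta'$ be any of them. There are finitely many vectors, so one of them lies below $(1-t)\theta+t\theta'$ for a sequence $t\downarrow0$. It lies below $\theta$ and therefore equals $\theta$. Thus $\theta\le(1-t)\theta+t\theta'$ for some $t>0$, that is, $\theta\le\theta'$. So one sign vector minimizes all generators at once. By compactness of $\{\pm1\}^{(0,\infty)}$, there is a function $\chi:(0,\infty)\to\{\pm1\}$ with
\begin{equation}\label{eq:min}
f\big(\chi(c_1)c_1,\ldots,\chi(c_r)c_r\big)=f_{\min}(c)
\end{equation}
for all $f\in\Gamma$ and all pairwise distinct positive $c_1,\ldots,c_r$.

If every $f\in\Gamma$ is even in every variable, we may take $\chi\equiv1$. Otherwise, some $f\in\Gamma$ has a nonzero odd part $g$ in some variable, say $x_1$. Suppose that $\chi$ is not locally constant at $c^*>0$, so that it takes both values arbitrarily close to $c^*$. Both $f$ and $f_{\min}$ are continuous. Hence \eqref{eq:min} gives
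\[
g\big(c^*,\chi(c_2)c_2,\ldots,\chi(c_r)c_r\big)=0
\]
for all distinct positive $c_2,\ldots,c_r$ different from $c^*$. Therefore $g(c^*,\cdot)$ is the zero polynomial.

Now $g/x_1$ is a nonzero polynomial of degree less than $m/2$ in $x_1^2$. So there are fewer than $m/2$ such points $c^*$, and there are none if $g$ is homogeneous. Thus $\chi$ is a step function. In case (b) it is constant, and we may take $\chi\equiv1$ because $m$ is even.

Finally, define $\chi$ at $0$ and redefine it at the points $c^*$ so that it is right-continuous. Taking limits from the right extends \eqref{eq:min} to all $c\in[0,\infty)^r$. \qed

\end{document}
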